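# Budgeted Expansion of a Maximum Capacity Path with Monotone Cost Oracles in Expected Subquartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** A budget is to be spent on raising the capacity of the Maximum Capacity Path (MCP) in a network with $n$ nodes and $m$ existing or potential arcs. The cost is a max-type term plus a sum-type term. Deaconu and Tayyebi solved this problem in $O(n^4)$ time when the first term is absent and the second is linear. This paper removes both restrictions and lowers the bound. The arc costs may be any non-decreasing, left-continuous functions, provided that they can be evaluated and inverted and that the problem can be solved on a single path. A Las Vegas algorithm finds the exact optimum using, in expectation, $\tilde O(n)$ single-path solutions and $\min\{\tilde O(m^2),O(n^{3.994})\}$ other operations. Without the max-type term, $O(n\log^2 n)$ single-path solutions and $\tilde O(nm)$ other operations suffice. Every strongly polynomial algorithm in this model needs $\Omega(n)$ single-path solutions. For piecewise linear costs with polynomially many pieces, no oracle is needed.

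**Key words:** maximum capacity path; network expansion; monotone costs; strongly polynomial algorithms; randomized algorithms

## 1 Introduction

The capacity of a path is the smallest capacity of its arcs. A Maximum Capacity Path (MCP) between two routers therefore gives the largest bandwidth available on one route. This bandwidth can be raised by upgrading arcs or building new ones, at prices that often include fixed charges and discounts.

Deaconu and Tayyebi [1] modeled this with arbitrary non-decreasing costs, adding a max-type supervision cost to a sum-type construction cost. Their first problem, MCMCPEP, is to reach a prescribed capacity at minimum cost. Their second, MCPEBCP, is to maximize the capacity within a budget. For general costs they treated MCPEBCP by bisection over the integers, which is weakly polynomial. For linear construction costs without supervision they obtained $O(n^4)$ time, improving on Refs. [2, 3].

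Burkard, Klinz, and Zhang [4] studied bottleneck expansion under general budgets and gave strongly polynomial step bounds for a subclass. The usual route to such bounds is parametric search [5], which locates the optimum among the crossings of cost functions. It does not extend to arbitrary monotone functions, which may cross any number of times.

Supervision is a second obstacle. Section 2 shows that the $O(n^2)$ algorithm for MCMCPEP in Ref. [1] can fail when supervision is charged. MCMCPEP is a form of the quickest path problem, whose classical bound is $O(mS)$, where $S=m+n\log n$ [6, 7]. On dense networks, this is already $O(n^4)$ for testing one capacity.

This paper proves the following results for non-decreasing, left-continuous costs. The costs are accessed by evaluating or inverting one function, or by a *path solve*, which solves MCPEBCP on one given path. Time counts arithmetic operations, evaluations, and inversions, and $\tilde O$ hides powers of $\log n$.

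- The full problem is solved exactly with $\tilde O(n)$ path solves and $\min\{\tilde O(m^2),O(n^{3.994})\}$ time, in expectation (Theorem 3, the main result).
- Without supervision, $O(n\log^2 n)$ path solves and $O(nS\log^2 n)$ time suffice in expectation (Theorem 2).
- If the number of evaluations and inversions is bounded in terms of $n$, then $\Omega(n)$ path solves are necessary (Theorem 4). Both counts above are thus optimal up to logarithmic factors.

No record is claimed for linear costs without supervision. There, parametric search over the parallel algorithm of Hair et al. [8] gives $n^{1+o(1)}m^{2/3}$ time.

Several known ideas are used. The exponent below 4 relies on subcubic All-Pairs Shortest Paths (APSP), due to Alman and Vassilevska Williams [9], in the deterministic form of Ref. [10]. It is combined with an offline reduction in the style of Eppstein [11]. Discarding an arc after a polynomial reduction of a gap goes back to Tardos [12]. The random priorities follow the perturbed-leader idea of Kalai and Vempala [13], and the random choice of subproblems follows Chan [14]. The rollback scheme resembles the rewinding of Schulman [15]. The main new steps are Lemma 2, which makes progress from monotonicity alone, and Lemma 6, which answers all feasibility tests for nearly the price of one.

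## 2 Minimum Cost MCP Expansion

Let $(V,E)$ be the simple digraph of all existing and potential arcs, with $n=|V|$ and $m=|E|\ge n-1$. The sink $t\ne s$ is reachable from the source $s$. An arc $w$ has a current capacity $c(w)$, which is $0$ for a potential arc, and a finite upper bound $\hat c(w)$.

Giving $w$ capacity at least $z\ge0$ has construction cost $b_w(z)$ and supervision cost $u_w(z)$. Both are non-decreasing and vanish on $[0,c(w)]$. They are finite, except that $b_w(z)=\infty$ for $z>\hat c(w)$. For a path or walk $P$, put

$$b(P,z)=\sum_{w\in P}b_w(z),\qquad \operatorname{cost}(P,z)=\max_{w\in P}u_w(z)+b(P,z),$$

where arcs are counted with multiplicity. Given $z$, MCMCPEP asks for an $st$-path of minimum cost.

Algorithm 1 of Ref. [1] keeps at each node only the label with the smallest value of maximum plus sum. Consider four arcs with the following costs at the prescribed capacity.

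| Arc | $(s,v)$ | $(s,a)$ | $(a,v)$ | $(v,t)$ |
|---|---|---|---|---|
| $u$ | 3 | 0 | 0 | 3 |
| $b$ | 0 | 2 | 0 | 0 |

At $v$, that algorithm keeps the route through $a$, of cost 2, and drops the direct route, of cost 3. It returns cost 5, although $(s,v,t)$ costs 3. So Theorem 1 of Ref. [1] does not hold in general. The case $u\equiv0$ is unaffected.

A correct method is the threshold method of Refs. [6, 7]. Sort the arcs as $w_1,\dots,w_m$ by non-decreasing $u_w(z)$, with a fixed rule for ties. Let $D_i(z)$ be the $st$-distance in $\{w_1,\dots,w_i\}$ under the lengths $b_w(z)$. Considering the arc of highest index on a path gives

$$\min_P\operatorname{cost}(P,z)=\min_i\{u_{w_i}(z)+D_i(z)\}.\tag{1}$$

By Theorem 1.1 of Ref. [10], all distances in a $p$-node digraph with real lengths and no negative cycle can be computed deterministically in $O(p^\gamma)$ time, where $\gamma=2.9931$. Put

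$$L=\lceil m/n\rceil\le n,\qquad K=\min\{LS,\ n^\gamma\}.$$

Both $S$ and $m\log m$ are $O(K)$. A *block* consists of at most $L$ consecutive values $D_i(z)$. Thus $n$ blocks cover all of them.

**Lemma 1** Any block can be computed in $O(K)$ time.

**Proof** After sorting, $L$ runs of Dijkstra's algorithm take $O(LS)$ time.

For the other bound, consider a base graph and a list of $r$ arcs to insert, where the $st$-distance is wanted after each insertion. Call $s$, $t$, and the ends of the listed arcs *terminals*. Use APSP to replace the base graph by the complete digraph of its distances between terminals. No answer changes, because the listed arcs split a path into base paths between terminals.

The new graph has at most $2r+2$ nodes. If $r=1$, answer directly. Otherwise recurse on the first half of the list, add that half to the graph, and recurse on the second half. The first replacement costs $O(n^\gamma)$. The remaining time satisfies $\theta(r)\le2\theta(\lceil r/2\rceil)+O(r^\gamma)$, so it is $O(L^\gamma)$. ■

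**Theorem 1** MCMCPEP can be solved deterministically in $O(nK)=O(\min\{mS,n^{3.9931}\})$ time.

**Proof** Compute all blocks and find a minimizing index in Eq. (1). One run of Dijkstra's algorithm recovers the path. ■

## 3 MCP Expansion Under Budget Constraint

Let $W\ge0$ be the budget. Call $z$ *feasible* if $\operatorname{cost}(P,z)\le W$ for some $st$-path $P$. MCPEBCP asks for the largest feasible value $z^*$ and a corresponding path.

All cost functions are assumed left-continuous, so the feasible set is $[0,z^*]$. This only ensures that the maximum is attained: replacing monotone costs by their left limits does not change the supremum.

The costs are accessed in two ways.

- An *arc operation* concerns one function $g\in\{b_w,u_w\}$ and takes unit time. It returns $g(z)$, the right limit $\bar g(z)$, or one of the inverses
$$\rho(g,y)=\sup\{z:g(z)\le y\},\qquad\lambda(g,y)=\inf\{z:g(z)\ge y\}\qquad(y\ge0).$$
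- A *path solve* returns $z(P)=\max\{z:\operatorname{cost}(P,z)\le W\}$ for an $st$-path $P$. Path solves are counted separately.

Real arithmetic and the drawing of a random number take unit time.

**Marked numbers.** To handle jumps and constant stretches, give each real $y$ a *marked* copy $y^+$, with $y<y^+<y'$ for all reals $y'>y$. A sum is marked if some term is marked. A *point* is a non-negative real or its marked copy.

Define $g(z^+)=\bar g(z)$ if $g$ is constant on some interval $(z,z+\delta)$, and $g(z^+)=\bar g(z)^+$ otherwise. For finite $\bar g(z)$, the first case holds exactly when $\rho(g,\bar g(z))>z$. For real $y$, the inequality $g(z^+)\le y$ then means that $g\le y$ immediately to the right of $z$.

This extension is monotone and commutes with finite sums, maxima, and minima. Hence a point $x$ is feasible if and only if $x\le z^*$, and Eq. (1) holds at all points. Distances with marked lengths need two ordinary computations, one on all arcs and one on the unmarked arcs. A distance is unmarked exactly when the two results agree. So Lemma 1 also holds at all points.

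### 3.1 Search with feasibility queries

A *query* asks whether a given point is feasible. This subsection assumes that queries are answered correctly. By repeated median selection, $p$ points can be compared with $z^*$ in $O(p)$ time and $O(\log(p+1))$ queries.

For $e\in E$, put $\tau_e=u_e(z^*)$. This number is unknown, but two queries compare it with any real $y\ge0$:

- $\tau_e>y$ if and only if $\rho(u_e,y)^+$ is feasible.
- $\tau_e\ge y$ if and only if $x$ is feasible, where $\lambda=\lambda(u_e,y)$, and $x=\lambda$ if $u_e(\lambda)\ge y$, and $x=\lambda^+$ otherwise.

An infinite inverse counts as infeasible.

**Definition 1** For $\tau\ge0$, let $E_\tau(z)=\{w:u_w(z^+)\le\tau\}$. An $st$-walk $P$ is *cheap at $z$* if it lies in $E_\tau(z)$ and $b(P,z^+)\le W-\tau$. The *live graph* $H_\tau(z)$ is the union of the cheap walks. The *candidate set* is $C(z)=\{e:H_{\tau_e}(z)\ne\emptyset\}$.

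All these sets shrink as $z$ grows. Within the live graph, every node is reachable from $s$ and reaches $t$. Moreover,

$$C(z)\neq\emptyset\iff z<z^*.\tag{2}$$

Indeed, a cheap walk contains a path that makes $z^+$ feasible. Conversely, take an optimal path and an arc $e$ on it with the largest $u_e(z^*)$. For $\tau=\tau_e$, this path is cheap at every $z<z^*$.

If $H_\tau(z)\ne\emptyset$, let $\pi(v)$ be the distance from $s$ to $v$ in $E_\tau(z)$ under the real lengths $\bar b_w(z)$. Define the *slack* and the *reduced lengths* by

$$h=W-\tau-\pi(t),\qquad r(w)=\pi(v)+\bar b_w(z)-\pi(v')\quad\text{for }w=(v,v').$$

For a live arc, $\pi(v)+\bar b_w(z)+\operatorname{dist}(v',t)\le W-\tau$, while $\pi(v')+\operatorname{dist}(v',t)\ge\pi(t)$. Therefore

$$0\le r(w)\le h\qquad\text{for all }w\in H_\tau(z).\tag{3}$$

Algorithm 1 picks a candidate and raises $z$ until the candidate's live graph is empty. An iteration of its inner loop is called a *phase*. The value $\tau$ is used only through comparisons.

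**Algorithm 1 (SEARCH)**

1. Set $z=0$.
2. While $C(z)\ne\emptyset$:
   - (a) Choose $e\in C(z)$ uniformly at random, and let $\tau=\tau_e$.
   - (b) Draw new independent priorities $X_w$, $w\in E$, with $\Pr[X_w=j]=2^{-j}$ for $j\ge1$.
   - (c) While $H_\tau(z)\ne\emptyset$: find in $H_\tau(z)$ a spanning out-arborescence rooted at $s$ and a spanning in-arborescence rooted at $t$, each of maximum total priority. Let $T$ be their union, and set $z=\mathrm{ADVANCE}(z,T)$.
3. Output $z$.

For an arc $w=(v,v')$ that is live at the start of a phase, let $P_w$ be the walk formed by the out-arborescence path from $s$ to $v$, the arc $w$, and the in-arborescence path from $v'$ to $t$.

**Algorithm 2 (ADVANCE)**

1. While some $P_w$ is cheap at $z$: choose such a $w$ uniformly at random, take an $st$-path $P$ contained in $P_w$, and set $z=z(P)$.
2. If $T\not\subseteq H_\tau(z)$, return $z$.
3. Compute $\pi$ and $\Delta=\max\{r(w):w\in H_\tau(z)\}$. Put $\eta=\Delta/(2n^3)$ and $N=4n^4$. The *grid points*, which are not listed explicitly, are
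$$\rho\big(b_w,\ \bar b_w(z)+j\eta\big)\quad\text{and}\quad\rho\big(u_w,\ W-\pi(t)-j\eta\big),$$
for $w\in H_\tau(z)$ and $0\le j\le N$. The second arguments are called *levels*, and negative levels are omitted.
4. Return the maximum of $z$ and all feasible grid points.

**Lemma 2** If $z$ is feasible, ADVANCE returns a feasible $z_2\ge z$ with $T\not\subseteq H_\tau(z_2)$.

**Proof** In Step 1, a cheap $P_w$ gives $z(P)>z$. The value $z(P)$ is feasible, and by its maximality $P_w$ is not cheap there. So Step 1 ends at a feasible value $z_1$. If Step 2 returns, there is nothing more to prove.

Assume $T\subseteq H_\tau(z_1)$. Subscripts 1 and 2 refer to $z_1$ and to the returned value $z_2$. For $w\in H_\tau(z_1)$, the walk $P_w$ consists of live arcs but is not cheap. Hence

$$\bar b(P_w,z_1)\ge W-\tau.\tag{4}$$

We have $h_1>0$. Otherwise every cheap walk has unmarked length $W-\tau$, so every live arc has unmarked length. By Formula (3), all live reduced lengths are then zero, and $P_w$ would be cheap.

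The walk $P_w$ has fewer than $2n$ arcs, so $\bar b(P_w,z_1)\le\pi_1(t)+2n\Delta$. Together with Formulas (3) and (4), this gives

$$0<\Delta\le h_1\le2n\Delta=N\eta.\tag{5}$$

Suppose now that $T\subseteq H_\tau(z_2)$. We derive two incompatible bounds on $h_2$.

*Claim 1: $h_1\le2n^2h_2$.* Let $Q$ be a shortest path defining $\pi_1(t)$. It is cheap at $z_1$ because $h_1>0$. Let $w=(v,v')\in Q$. The two tree paths of $P_w$ are no longer at $z_1$ than at $z_2$, and Formula (3) applies to their arcs at $z_2$. Thus Formula (4) gives

$$W-\tau\le\pi_2(v)+\bar b_w(z_1)+\pi_2(t)-\pi_2(v')+2(n-1)h_2 .$$

Since $\pi_2(t)\le W-\tau$, it follows that

$$\bar b_w(z_1)\ge\pi_2(v')-\pi_2(v)-2(n-1)h_2.$$

Summing over $Q$ yields $\pi_1(t)\ge\pi_2(t)-2(n-1)^2h_2$. So $h_1\le(1+2(n-1)^2)h_2\le 2n^2h_2$.

*Claim 2: $h_2<n\eta$.* Suppose $h_2\ge n\eta$, and let $Q$ be a shortest path defining $\pi_2(t)$. It is cheap at $z_2$, and hence at $z_1$. For each $w\in Q$, monotonicity gives

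$$0\le\bar b_w(z_2)-\bar b_w(z_1)\le\pi_2(t)-\pi_1(t)=h_1-h_2<N\eta .$$

So $b_w$ has a level $y_w$ with $\bar b_w(z_2)<y_w\le\bar b_w(z_2)+\eta$. Since $\tau=W-\pi_1(t)-h_1$, Formula (5) also provides a supervision level $\tau'\in[\tau,\tau+\eta)$.

Let $z'$ be the least of the grid points $\rho(b_w,y_w)$ and $\rho(u_w,\tau')$ over $w\in Q$. It is finite. It exceeds $z_2$, because $\bar b_w(z_2)<y_w$ and $u_w(z_2^+)\le\tau'$. By left-continuity,

$$\operatorname{cost}(Q,z')\le(\tau+\eta)+(W-\tau-h_2)+(n-1)\eta\le W.$$

Thus $z'$ is a feasible grid point above $z_2$, contrary to Step 4. This proves Claim 2.

The two claims give $h_1<2n^3\eta=\Delta$, which contradicts Formula (5). ■

Lemma 2 guarantees the loss of only one arc per phase. The random priorities improve the resulting bound of $m$ phases.

**Lemma 3** For each chosen candidate, the expected number of phases, conditional on the past, is $O(n\log n)$.

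**Proof** For fixed $\tau$, the graphs $H_\tau(z)$ form a chain that does not depend on the new priorities. Refine it to a chain $F_0\supset F_1\supset\dots\supset\emptyset$ with $F_i=F_{i-1}\setminus\{f_i\}$.

Let $M(F)$ be the maximum priority of an out-tree rooted at $s$ in $F$, not necessarily spanning. Priorities are positive, so a maximum out-tree of a live graph spans it. A tree uses at most one arc entering each node, and the expected maximum of $n$ priorities is at most $\log_2n+3$. Hence $\mathbb E M(F_0)\le n(\log_2n+3)$.

Let $\mathcal E_i$ be the event that $f_i$ lies in some maximum out-tree of $F_{i-1}$. Fix all priorities except $X_{f_i}$. If no out-tree of $F_{i-1}$ contains $f_i$, the event is impossible. Otherwise there is an integer $\alpha$ such that $\mathcal E_i$ holds exactly when $X_{f_i}\ge\alpha$, and

$$M(F_{i-1})-M(F_i)=\max\{0,X_{f_i}-\alpha\}.$$

Since $\Pr[X_{f_i}\ge\alpha+1]\ge\frac12\Pr[X_{f_i}\ge\alpha]$, we obtain

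$$\sum_i\Pr[\mathcal E_i]\le2\sum_i\mathbb E[M(F_{i-1})-M(F_i)]\le2n(\log_2n+3).$$

Suppose the out-arborescence of a phase loses an arc during that phase. Let $f_i$ be its first arc deleted in the chain. The arborescence is still maximum in $F_{i-1}$, so $\mathcal E_i$ holds. Different phases give different indices. The same argument applies to in-arborescences, and by Lemma 2 every phase is of at least one of these two kinds. ■

Divide the execution into *steps*. A step takes $O(K)$ time, makes at most one path solve, and ends with at most one query. Only $O(m)$ numbers are kept between steps.

**Lemma 4** SEARCH outputs $z^*$. It takes $O(n\log^4n)$ steps in expectation and $O(m^3\log n)$ steps in the worst case.

**Proof** The value $z$ stays feasible, so the output is $z^*$ by Formula (2).

The outer loop of SEARCH and Step 1 of ADVANCE have the same form. A set of at most $m$ items shrinks in a fixed order as $z$ grows. A random remaining item is chosen, and $z$ is raised until that item has left. All items before it leave too. By induction on the size of the set, the expected number of iterations is at most the harmonic number $1+\frac12+\dots+\frac1m$.

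To compute $C(z)$, first compute all $D_i(z^+)$, using at most $n$ blocks. For each $e$, find the largest $i$ with $u_{w_i}(z^+)\le\tau_e$. Then $e\in C(z)$ exactly when this index exists and $D_i(z^+)\le W-\tau_e$. Run the $m$ binary searches together, and compare the points of each round with $z^*$ as one batch. This takes $O(\log^2n)$ further steps.

The graph $H_\tau(z)$ is obtained from the marked distances from $s$ and to $t$ in $E_\tau(z)$. This needs $O(S)$ time and $O(\log n)$ queries. Maximum arborescences take $O(S)$ time [16]. An iteration of Step 1 of ADVANCE computes sums and maxima along both trees and compares them with $W-\tau$ and $\tau$. It needs $O(m)$ time, $O(\log n)$ queries, and one path solve.

The grid consists of at most $2m$ monotone sequences, and each entry costs $O(1)$ arc operations. As in Ref. [17], take the middle unresolved entry of each sequence and weight it by the number of unresolved entries in that sequence. Query the weighted median. This resolves at least a quarter of the unresolved entries. So Step 4 takes $O(\log n)$ rounds, each with $O(m)$ time and one query.

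A phase therefore takes $O(\log^2n)$ expected steps, conditional on the past. Lemma 3 and the $O(\log n)$ expected candidates give the expected bound. Each of the three nested loops has at most $m$ iterations, which gives the worst-case bound. ■

**Theorem 2** Suppose $u\equiv0$ and the construction costs are non-decreasing and left-continuous. With arc operations and path solves, MCPEBCP can be solved exactly using $O(n\log^2n)$ path solves and $O(nS\log^2n)$ time, in expectation.

**Proof** Every $\tau_e$ is $0$. So it suffices to run Steps 2(b) and 2(c) of SEARCH once with $\tau=0$, without computing $C(z)$. A query is now a shortest path computation. By the proof of Lemma 4, a phase uses $O(\log n)$ path solves and $O(S\log n)$ time in expectation. Apply Lemma 3, and finish with a shortest path at $z^*$. ■

### 3.2 Supervision-cost case

Answering each query by Theorem 1 would take $\tilde O(n^2)$ blocks in total. We reduce this to $\tilde O(n)$. Positive answers are paid for by a decreasing counter. Negative answers are guessed and checked later in groups.

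For a point $x$, sort the arcs by $u_w(x)$. Let $\kappa(x)$ be the largest $i$ with $u_{w_i}(x)+D_i(x)\le W$, or $0$ if there is none.

**Lemma 5** The function $\kappa$ is non-increasing, $\kappa(0)=m$, and $x$ is feasible if and only if $\kappa(x)\ge1$.

**Proof** All costs vanish at $0$, and the last assertion follows from Eq. (1). Let $x'\le x$ and $i=\kappa(x)\ge1$. Let $F$ be the first $i$ arcs in the order at $x$. Let $f$ be the last arc of $F$ in the order at $x'$, and let $j\ge i$ be its position. Then $u_f(x')\le u_{w_i}(x)$ and $D_j(x')\le D_i(x)$. Hence $\kappa(x')\ge j\ge i$. ■

**Lemma 6** Fix the random numbers used at each step index. Suppose that SEARCH, given correct answers, stops after $\nu$ steps. Then $z^*$ can be computed, with no outside answers, using $O(\nu+n)$ path solves and $O((\nu+n)K\log^2(\nu+n))$ time.

**Proof** A *configuration* consists of the state of SEARCH, including its step index, a feasible point $x_0$, and the counter $k=\kappa(x_0)$. Initially $x_0=0$ and $k=m$.

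A query $x\le x_0$ is answered "yes" at once. Any other query is *open*. An open query is answered "yes" only after $\kappa(x)\ge1$ has been computed, and $(x_0,k)$ then becomes $(x,\kappa(x))$. Thus only negative answers can be wrong. After stopping, the program performs idle steps. It also becomes idle if wrong answers lead to an undefined instruction or to an overlong step.

Let $c_0,c_1,\dots$ be the *true run*, in which all answers are correct, and let $k_i$ be the counter of $c_i$. Put

$$\operatorname{clock}(c_i)=i+(m-k_i)/L\le i+n .$$

The clock increases by at least 1 per step.

For a power of two $B$, the procedure $\mathrm{RUN}(c,B)$ returns a sequence of configurations starting at $c$, together with the queries and answers. Set $\mathrm{RUN}(c,1)=(c)$.

To define $\mathrm{RUN}(c,2B)$, let $k$ be the counter of $c$. Say that $x$ *passes* if

$$\kappa(x)\ge\max\{1,\ k-2BL\}.$$

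Every open query after $c$ has $\kappa(x)\le k$ by Lemma 5. So $2B+1$ blocks decide whether it passes, and give $\kappa(x)$ if it does. Any point below a passing point also passes. The procedure is as follows.

1. Compute $\sigma=\mathrm{RUN}(c,B)$.
2. Sort the queries answered "no" in $\sigma$, and find those that pass by binary search. If there are any, cut $\sigma$ just before the earliest step that answered such a query.
3. Execute one step from the last configuration of $\sigma$, answering an open query "yes" exactly when it passes. Call the result $c'$.
4. Return $\sigma$ followed by $\mathrm{RUN}(c',B)$.

*Claim: If $c$ is on the true run, then $\mathrm{RUN}(c,B)$ follows the true run through all configurations whose clock is less than $\operatorname{clock}(c)+B$.*

This is clear for $B=1$. Assume it for $B$, and let $c_p$ be the last true configuration with clock less than $\operatorname{clock}(c)+2B$. Between $c$ and $c_p$ the counter drops by less than $2BL$. So an open query on this part of the true run is feasible if and only if it passes.

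After the cut, consider $\sigma$ followed by $c'$. Every "yes" in it is correct, and every "no" concerns a point that does not pass. This sequence therefore follows the true run until it ends or reaches $c_p$. If it reaches $c_p$, the claim holds.

Otherwise $c'$ is on the true run. A cut occurs only at a wrong answer, so $\sigma$ still contains the true prefix guaranteed by induction. Hence $\operatorname{clock}(c')\ge\operatorname{clock}(c)+B$. The induction hypothesis for $\mathrm{RUN}(c',B)$ now proves the claim.

The call $\mathrm{RUN}(c,B)$ executes $B-1$ steps and returns at most $B$ configurations. Its time satisfies

$$\theta(2B)\le2\theta(B)+O(BK\log(2B)),$$

so $\theta(B)=O(BK\log^2(2B))$.

Call $\mathrm{RUN}(c_0,B)$ for successive powers of two $B\ge n$. Whenever it produces an output $z$, use at most $2n$ blocks to check that $z$ is feasible and $z^+$ is not. Only $z^*$ meets both conditions. By the claim, it is produced once $B>\nu+n$. Summing over $B$ gives the stated bounds. ■

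**Theorem 3** Suppose the construction and supervision costs are non-decreasing and left-continuous, and are accessed by arc operations and path solves. Then a Las Vegas algorithm solves MCPEBCP exactly with $O(n\log^4n)$ expected path solves and expected time

$$O(nK\log^6n)\le\min\{\tilde O(m^2),\ O(n^{3.994})\}.$$

Its worst-case number of operations is also polynomial in $n$.

**Proof** Apply Lemma 6. By Lemma 4, $\nu$ is always polynomial in $n$, so $\log(\nu+n)=O(\log n)$. Also $\mathbb E\nu=O(n\log^4n)$. Theorem 1 at $z^*$ then gives an optimal path. Raise to $z^*$ every smaller capacity on this path, building its potential arcs where needed. ■

### 3.3 Piecewise linear costs

**Corollary 1** Suppose every cost function is non-decreasing, left-continuous, and piecewise linear, with jumps allowed and with $n^{O(1)}$ pieces stored in a sorted array. Once the input is stored, MCPEBCP can be solved with $\min\{\tilde O(m^2),O(n^{3.994})\}$ expected arithmetic operations. If $u\equiv0$, then $\tilde O(nm)$ suffice.

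**Proof** An arc operation is a binary search. For a path solve, apply the weighted-median search of Lemma 4 to the breakpoints of the functions on $P$, including $0$ and the bounds $\hat c(w)$. After $O(\log n)$ evaluations of $\operatorname{cost}(P,\cdot)$, it finds the last breakpoint $z'\le z(P)$.

If some arc has infinite cost beyond $z'$, then $z(P)=z'$. Otherwise the constraints $u_w(z)+b(P,z)\le W$, $w\in P$, are linear between $z'$ and the next breakpoint. Then $z(P)$ is their largest solution there, or $z'$ if there is none. So a path solve takes $\tilde O(n)$ time, and Theorems 2 and 3 apply. ■

In particular, the bound $O(n^{3.994})$ holds when linear supervision costs are added to the linear model of Theorem 5 in Ref. [1].

### 3.4 Example requiring many path solves

**Theorem 4** Let $k\ge2$ be even and $n=2k+1$. Consider an always-correct randomized algorithm that accesses the costs only by arc operations and path solves. Suppose it makes at most $q<\infty$ expected arc operations on every $n$-node instance. Then it makes at least $k/2-1$ expected path solves on some instance with $m=3k$ and $u\equiv0$.

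**Proof** Take nodes $s=v_0,v_1,\dots,v_k=t$. Join $v_{i-1}$ to $v_i$ by an arc and by a two-arc path whose second arc is free up to its bound. The other two arcs are *priced* and form *pair $i$*. Put $c\equiv0$, $\hat c\equiv1$, and $W=k/2$.

Fix an integer $\ell\ge q+1$, and let $R=k\ell$ and $\delta_r=(8k)^{-r}$. Start with $\zeta_0=1/2$ and $y_{a,0}=1/2$ for every priced arc $a$. At *stage* $r=1,\dots,R$, draw an independent uniform sign $\varepsilon_r$ and put

$$\zeta_r=\zeta_{r-1}+\varepsilon_r\frac{\delta_{r-1}}4,\qquad y_{a,r}=y_{a,r-1}+(-1)^i\varepsilon_r\frac{\delta_{r-1}}4\quad(a\text{ in pair }i).$$

If $r=i\ell$, also choose one arc $a$ of pair $i$ uniformly and independently. Call it *bad*, and add $\delta_{r-1}/8$ to $y_{a,r}$. The intervals

$$I_r=(\zeta_r-\delta_r/2,\ \zeta_r+\delta_r/2],\qquad J_{a,r}=[y_{a,r}-\delta_r/2,\ y_{a,r}+\delta_r/2]$$

are nested as $r$ grows.

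On the left part of $I_{r-1}\setminus I_r$, let $b_a$ equal the lower end of $J_{a,r-1}$. On the right part, let it equal the upper end. On $I_R$, put $b_a(z)=y_{a,R}+z-\zeta_R$. These functions are non-decreasing and left-continuous, and $b_a$ maps $I_r$ into $J_{a,r}$.

Since $k$ is even, the signed shifts cancel along every $st$-path. The path without bad arcs therefore has $z(P)=\zeta_R$. Suppose the first bad arc of a path is in pair $i$, and let $r=i\ell$. This path costs less than $W$ at the left end of $I_r$. Throughout $I_r$ it costs at least

$$W+\delta_{r-1}/8-k\delta_r/2>W.$$

So its value $z(P)$ is the left end of $I_r$. Consequently $z^*=\zeta_R$.

For each operation of the algorithm, reveal further stages in order. Stop when all $R$ stages are known, or when the last revealed stage $r$ meets the relevant condition below.

- For a value or right limit at $z$: the point $z$ is outside the closure of $I_r$.
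- For an inverse of $b_a$ at $y$: the value $y$ is outside $J_{a,r}$.
- For a path solve: the path contains a revealed bad arc.

In each case the revealed stages determine the answer. Operations on free arcs or on $u$ reveal nothing.

The two signs give disjoint positions for the closure of $I_r$, and likewise for $J_{a,r}$ once the bad arc is fixed. So, conditional on the past, an arc operation reveals at most 2 stages in expectation. Each new bad arc lies on a given path with probability $1/2$, so a path solve reveals at most $2\ell$ stages in expectation.

Treat the output as one more evaluation. It equals $\zeta_R$, so afterwards all stages have been revealed. If $p$ is the expected number of path solves, then

$$k\ell\le2(q+1)+2\ell p.$$

Hence $p\ge k/2-1$ on average over the instances, and so on at least one of them. ■

Every $st$-path in this example has at least $k$ arcs. If a path solve is charged for reading its path, the example forces $\Omega(n^2)$ time. Under that charge, the running times in Theorems 2 and 3 are optimal in this model, up to logarithmic factors, for $m=O(n)$.

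## 4 Conclusion

Budgeted MCP expansion with monotone, left-continuous construction and supervision costs can be solved exactly with $\tilde O(n)$ path solves and $\min\{\tilde O(m^2),O(n^{3.994})\}$ other operations in expectation, given evaluation and inversion of the arc costs. This is below the $O(n^4)$ bound that Ref. [1] obtained for linear construction costs alone. The number of path solves is optimal up to logarithmic factors among strongly polynomial algorithms in this model.

Two questions remain open. One is whether the same running times can be reached deterministically. The other is whether $\tilde O(n^2)$ time is possible on dense networks without supervision costs.
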